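# Exact Learning Curves for Robust Minimax Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust minimax boosting (RMBoost) maximizes the average margin of an ensemble while bounding all margins from above and below. Its minimax formulation imposes these bounds at every instance, whereas its learning algorithm imposes them only at the training instances. Each new sample is therefore also a new constraint, and existing guarantees do not say whether more data improve the resulting classifier. This paper determines the learning curve for decision stumps on $d$ independent binary features, from $n\gg d$ samples to exponentially many. For a majority vote and $\log n=o(d)$, the error is asymptotic to $1/(\pi\sqrt{\log(n/d)})$, with or without uniform label noise. For votes with unequal weights, the error reaches a minimum of order $d^{-1/3}$ and then grows. At an explicit exponential sample size, the ensemble collapses to a single stump. These results follow from a sharp description of the optimizer of a linear program with random $\pm1$ constraints, which holds under general label noise.

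## 1 Introduction

Boosting methods based on standard convex potentials can fail under a small amount of label noise [2]. Maximizing the average margin avoids this sensitivity [3], but can give poor classifiers even on clean data [4]. RMBoost, introduced by Mazuelas and Álvarez [1], maximizes a penalized average margin subject to all margins lying in $[-1/2,1/2]$. When this constraint holds on the whole instance space, the resulting randomized rule minimizes a worst-case error probability.

The algorithm and experiments in [1] enforce the constraint only on the training instances, and predict with the sign of the ensemble. A larger training set then has two effects: it improves the estimate of the objective, and it shrinks the feasible set. This raises a basic question. *Does RMBoost get better with more data, and how fast?*

This paper answers the question for decision stumps on independent binary features. The main contributions are as follows.

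- We show that the RMBoost coefficients are proportional to an explicit vector plus a perturbation whose squared norm tends to $2$, for all superlinear and subexponential sample sizes.
- We find the exponential sample size at which the ensemble collapses to one stump, and the limiting coefficients below that size.
- We obtain the error on weighted majority votes with exact constants, including the best sample size and the smallest attainable error.

*Notations:* $x^{(j)}$ is the $j$-th component of an instance $x$, and scalar functions act on vectors componentwise. Limits are taken as $d\to\infty$, and w.h.p. means with probability tending to one. The symbols $o_P,O_P$ denote orders in probability, and $C,c$ are positive constants that may change between lines.

## 2 Preliminaries

This section states the setting and then describes the closest results.

### 2.1 Problem formulation

Instances follow the uniform distribution $P$ on $\{-1,1\}^d$. The base-rules are the stumps $\pm x^{(j)}$, so an ensemble is a function $\mu^\top x$. The training pairs $(x_i,y_i)$, $i\le n$, are i.i.d., and their labels $y_i\in\{-1,1\}$ may carry any type of noise. The edges of the stumps under the training distribution, and their estimates, are
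$$\tau=\mathbb E\{yx\},\qquad \hat\tau=\frac1n\sum_{i=1}^ny_ix_i .$$

When Algorithm 1 of [1] meets its stopping test with an exact base learner, it returns a solution $\mu^*$ of
$$\max_\mu\ J(\mu):=\hat\tau^\top\mu-\lambda\|\mu\|_1\quad\text{s.t.}\quad M(\mu):=\max_{i\le n}|\mu^\top x_i|\le\tfrac12. \tag{1}$$
It reports $\widehat R=1/2-J(\mu^*)$ as the minimax risk, and its deterministic classifier is $\operatorname{sign}(x^\top\mu^*)$. All statements below hold for every solution of (1).

The exact minimax problem of [1] imposes the constraint on the whole cube, where it reads $\|\mu\|_1\le1/2$. That problem always has a solution with at most one stump. Any gain over a single stump thus comes from the constraints that (1) omits.

Write $u=\tau/\|\tau\|_2$. We assume throughout that, for a constant $B$,
$$\ell:=\log(n/d)\to\infty,\qquad \|\tau\|_2\ge\frac1B,\qquad \|\tau\|_\infty\le\frac B{\sqrt d},\qquad 0\le\lambda\le\frac B{\sqrt n}. \tag{2}$$
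The stumps are then individually weak and jointly informative. The default $\lambda=1/\sqrt n$ of [1] is included.

### 2.2 Related work

The guarantees in [1] concern the randomized rule. They compare its risk with the minimax risk or with that of the ideal minimax rule, and both tend to $1/2$ in our setting. The comparison with the Bayes risk needs a uniform approximation of the Bayes rule, which sums of stumps do not provide here. Our results are consistent with these guarantees but do not follow from them.

For $n$ proportional to $d$, precise asymptotics are known for maximum-margin boosting [5] and for a program that maximizes the average margin under one-sided constraints [6]. Logarithmic error rates are known for maximum $\ell_1$-margin classifiers that interpolate noise when $d\gg n$ [7]. The logarithmic rate found here occurs when $n\gg d$ and needs no noise.

Geometrically, (1) with $\lambda=0$ asks for the face of the polytope $\operatorname{conv}\{\pm x_i\}$ hit by the ray through $\hat\tau$. Dyer, Füredi and McDiarmid [8] related such polytopes to entropy level sets for exponential $n$. Litvak et al. [9] proved inclusions up to constants for smaller $n$. Bakhshi, Ostrowski and Tikhomirov [10] showed that suitably normalized linear programs with independent subgaussian constraints have value asymptotic to $(2\log(n/d))^{-1/2}$. Stojnic [11] computed the value in the Gaussian proportional regime.

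First-order estimates of the value cannot give the learning curve, because turning the optimizer by the relevant angle changes the value only by a factor $1+O(1/\ell)$. We determine the value to this finer precision and identify the optimizer.

The proofs use Fourier smoothing as in Stone's local limit theorem [12], a universality argument based on that of Montanari and Saeed [13], Gordon's comparison in the form of [14], and weighted sparsity as in Rauhut and Ward [15].

## 3 Minimax boosting with sampled constraints

For $p\in[-1,1]^d$, let
$$I(p)=\sum_{j=1}^d\Big(\frac{1+p_j}2\log(1+p_j)+\frac{1-p_j}2\log(1-p_j)\Big),\qquad \ell_c=I\Big(\frac{\tau}{\|\tau\|_\infty}\Big).$$
Since $\|p\|_2^2/2\le I(p)\le\|p\|_2^2$, assumption (2) gives $\ell_c\asymp d$. For $\ell<\ell_c$, define $t>0$ and the vectors $m,v$ by
$$I(t\tau)=\ell,\qquad m=t\tau,\qquad v=\operatorname{artanh}(m). \tag{3}$$
The coefficient $v_j$ is the one that AdaBoost assigns to a base-rule with edge $t\tau_j$.

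**Theorem 1.** Suppose that $\ell=o(d)$. W.h.p., $\mu^*$ is a positive multiple of $v+w$ with $w\perp\tau$. In probability,
$$\|w\|_2^2\to2,\qquad\|w\|_\infty\to0,\qquad q^\top w\to0$$
for every deterministic sequence $q$ with $\|q\|_2\le1$ and $\|q\|_\infty\to0$. In addition,
$$\min_{w\perp\tau}M(v+w)=m^\top v-\tfrac12\log(\pi\ell)+1+o_P(1),\qquad \frac12-\widehat R=(1+o_P(1))\frac{\|\tau\|_2}{\sqrt{8\ell}} .$$

*Proof.* See Appendix C. ∎

Here $\|v\|_2^2\sim2\ell$, so the angle between $\mu^*$ and $v$ is asymptotic to $1/\sqrt{\log(n/d)}$. By comparison, the angle between $\hat\tau$ and $\tau$ is $O_P(\sqrt{d/n})$. The fluctuation of the solution comes from the constraints, which do not involve the labels.

The constant $2$ has the following informal explanation. A perturbation of norm $b$ multiplies the number of extreme margins by $e^{b^2/2}$, but it can be oriented to cancel violations of total Euclidean size $b\sqrt d$. After centering, the largest margin can be brought down to $\phi$ when $2e^{b^2/2-\phi}\le b^2$. The least such level is $\phi=1$, attained at $b^2=2$.

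The next result covers exponential sample sizes.

**Theorem 2.** Fix $\varepsilon>0$.

(a) If $\varepsilon\ell_c\le\ell\le(1-\varepsilon)\ell_c$, then w.h.p. $\mu^*$ is a positive multiple of $v+w$ with $\|w\|_2\le\log^2d$. In addition, $1/2-\widehat R=(1+o_P(1))/(2t)$.

(b) If $\ell\ge(1+\varepsilon)\ell_c$, then w.h.p. the solution of (1) is unique and consists of a single stump.

*Proof.* See Appendix D. ∎

In part (a) we have $\|v\|_2\asymp\sqrt d$, so the perturbation is negligible. The passage to part (b) is abrupt. For example, take $\tau_j\propto j$, which holds when $\mathbb E\{y\mid x\}=\sin\big(\sum_j\arctan(jd^{-3/2})x^{(j)}\big)$. Then $\ell_c\sim(\log2-1/2)d$, and the collapse occurs at $n=(1.213\ldots)^{d+o(d)}$. As $\ell/\ell_c$ increases to one, the limiting angle between $\mu^*$ and $\tau$ tends to $\arccos(3/\pi)\approx17^\circ$. Past the threshold it is $90^\circ$.

## 4 Learning curves

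This section turns the description of the coefficients into error probabilities. Let the clean label be $\operatorname{sign}(\theta^\top x)$, with $\|\theta\|_2=1$ and $\|\theta\|_\infty=O(d^{-1/2})$. Training labels are flipped independently with a fixed probability $P_{\rm noise}\in[0,1/2)$. The error of the deterministic classifier is
$$\mathrm{err}=P\{\operatorname{sign}(x^\top\mu^*)\ne\operatorname{sign}(\theta^\top x)\}.$$
We measure the dispersion of the weights by the number $\chi\ge0$ with
$$\chi^2=\lim d^2\Big(\sum_j\theta_j^6-\Big(\sum_j\theta_j^4\Big)^2\Big).$$
We assume that either this limit exists and is positive, or $\theta_j=d^{-1/2}$ for all $j$. The second case is the majority vote, for which $\chi=0$.

**Theorem 3.** The conditions on $\tau$ in (2) hold in this model. Moreover:

(a) If $\ell=o(d)$, then
$$\mathrm{err}=\frac{1+o_P(1)}\pi\sqrt{\frac1\ell+\frac{4\chi^2\ell^2}{9d^2}} . \tag{4}$$

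(b) In the range of Theorem 2(a), $\mathrm{err}=\angle(v,\theta)/\pi+o_P(1)$. In the range of Theorem 2(b), $\mathrm{err}=1/2+O(d^{-1/2})$ w.h.p.

(c) If $\chi>0$, then for every sequence of sample sizes with $n/d\to\infty$,
$$\mathrm{err}\ge(1-o_P(1))\,\frac{3^{1/6}}\pi\Big(\frac\chi d\Big)^{1/3}.$$
This bound is attained when $\ell\sim\frac12(3d/\chi)^{2/3}$.

*Proof.* See Appendix E. ∎

The noise level does not appear in (4), so RMBoost is insensitive to uniform noise to leading order. However, it learns very slowly even from clean labels. For the majority vote, an error $\epsilon$ with $d^{-1/2}\ll\epsilon\ll1$ corresponds to
$$n=d\,\exp\Big(\frac{1+o(1)}{\pi^2\epsilon^2}\Big).$$
For unequal weights, the inflated edges in (3) overweight the best stumps. This bias dominates once $\log n\gg d^{2/3}$, and from then on more samples make the error in (4) larger.

## 5 Conclusion

The paper characterizes what the RMBoost algorithm learns from weak, independent stumps. The sampled margin constraints produce a fluctuation that decays logarithmically and a bias that grows with the sample size. The algorithm eventually returns the exact minimax rule, which uses one stump. Its best accuracy is reached well before that point.

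**Limitations:** The results are asymptotic and concern stumps on independent unbiased bits, without an intercept. We do not treat deeper trees, correlated features, early stopping, or $n=O(d)$. In the window $\ell\sim\ell_c$ we prove only a lower bound on the error, for $\chi>0$.

# Appendices

## A Local limit lemma

**Lemma 4.** Let $Q$ be a product distribution on the cube with covariance $\Sigma$ and with means bounded away from $\pm1$. Let $z=x-\mathbb E_Qx$, and let $\sigma^2=f^\top\Sigma f$ for a vector $f$. The vectors $a,a_1,\dots,a_k,q$ below have bounded Euclidean norms, and $k$ is fixed.

(i) If $\|f\|_\infty\le1$, then $\mathbb E_Q\{e^{|a^\top z|};\,f^\top z\in U\}\le C/\sigma$ for every interval $U$ of length one.

(ii) If $\|q\|_\infty\to0$ and $q^\top\Sigma a\to0$, then
$$\mathbb E_Qe^{\mathrm i(q+a)^\top z}-e^{-q^\top\Sigma q/2}\,\mathbb E_Qe^{\mathrm ia^\top z}\to0 .$$

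(iii) Suppose that $\|f\|_\infty\to0$, $\sigma\to\infty$, $\kappa=o(\sigma)$, and $f^\top\Sigma a_l=o(\sigma)$ for each $l$. If $Y_d=(a_l^\top z)_{l\le k}$ converges in law to $Y$, then
$$\sqrt{2\pi}\,\sigma\,\mathbb E_QF(f^\top z+\kappa,Y_d)\to\int\mathbb EF(s,Y)\,ds$$
for every $F$ that is continuous almost everywhere for the limit measure and satisfies $|F(s,y)|\le Ce^{C\|y\|_1}/(1+s^2)$.

*Proof.* (i) Tilt $Q$ by $e^{\pm a^\top z}$. The normalizing constant is at most $e^{\|a\|_2^2/2}$, and the tilted distribution is a product with variances bounded below. By the Berry–Esseen theorem, it gives the event probability at most $C/\sigma$.

(ii) There are at most $C/\|q\|_\infty$ indices with $|a_j|>\|q\|_\infty^{1/2}$. The part of $q$ on these indices has vanishing norm and can be discarded. On the other indices, which are independent of these, Lindeberg's theorem shows that the two sums are asymptotically jointly normal with vanishing covariance.

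(iii) Let $a=\sum_l\zeta_la_l$ for a fixed $\zeta$, and put $\varphi(\omega)=\mathbb E_Qe^{\mathrm i(\omega f/\sigma+a)^\top z}$. By (ii), $\varphi(\omega)\to e^{-\omega^2/2}\mathbb Ee^{\mathrm i\zeta^\top Y}$.

For $|r|\le1$ we have $|\mathbb E_Qe^{\mathrm irz^{(j)}}|\le e^{-cr^2}$. Apply this on the indices with $|a_j|\le1/2$, which are all but boundedly many. For fixed $K$ and large $d$, it gives $|\varphi(\omega)|\le Ce^{-c\omega^2}$ on $|\omega|\le K\sigma$.

Let $g(s)=\int\hat g(\omega)e^{\mathrm i\omega s}d\omega$ be integrable, with $\hat g$ continuous and compactly supported. Dominated convergence yields
$$\sqrt{2\pi}\,\sigma\,\mathbb E_Q\{g(f^\top z+\kappa)e^{\mathrm ia^\top z}\}=\sqrt{2\pi}\int\hat g(\omega/\sigma)e^{\mathrm i\omega\kappa/\sigma}\varphi(\omega)\,d\omega\to\mathbb Ee^{\mathrm i\zeta^\top Y}\int g .$$
Apply this to $g_0(s)e^{\mathrm i\omega's}$, where
$$g_0(s)=\frac{\sin^2s}{s^2}+\frac{\sin^2(s-1)}{(s-1)^2}\asymp\frac1{1+s^2}.$$
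By Lévy's continuity theorem, the law of $(f^\top z+\kappa,Y_d)$ weighted by $\sqrt{2\pi}\sigma g_0(s)$ converges weakly to $g_0(s)\,ds\otimes\mathrm{law}(Y)$. Summing (i) over unit intervals shows that $F/g_0$ is uniformly integrable for these measures. ∎

## B Auxiliary lemmas

Suppose that $\ell\le(1-\varepsilon)\ell_c$. The summands of $I$ are uniformly continuous and $\ell_c\asymp d$, so $\|m\|_\infty$ is bounded away from one. Hence $|m_j|\le|v_j|\le C|m_j|$, and $u^\top v\asymp\|v\|_2\asymp\sqrt\ell$. If $Q$ is the product distribution with mean $m$ and $z=x-m$, then
$$\frac{dP}{dQ}=e^{-\ell-v^\top z}. \tag{5}$$

The first lemma removes the labels and the penalty from the problem.

**Lemma 5.** Let $\ell\le(1-\varepsilon)\ell_c$ and $0<\varrho\le\|v\|_2$, and fix $\delta>0$. Suppose that w.h.p. there is $w_0\perp u$ with $\|w_0\|_2\le\varrho$ and $M(v+w_0)\le C\ell$, such that
$$M(v+w)>M(v+w_0)+\delta\quad\text{for all }w\perp u\text{ with }\|w\|_2=\varrho .$$
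Then w.h.p. $\mu^*$ is a positive multiple of some $v+w$ with $w\perp u$, $\|w\|_2<\varrho$ and $M(v+w)\le M(v+w_0)+\delta$. In addition,
$$\frac12-\widehat R=(1+o_P(1))\frac{\tau^\top v}{2M(v+w)} .$$

*Proof.* We have $\|\hat\tau-\tau\|_2+\lambda\sqrt d=O_P(e^{-\ell/2})$. Therefore, uniformly over $w\perp u$ with $\|w\|_2\le\varrho$,
$$J(v+w)=(1+O_P(e^{-\ell/2}))\,\tau^\top v. \tag{6}$$
Let $\mu_0=v+w_0$, so that $M(\mu_0)\ge J(\mu_0)>0$. The convex cone
$$\mathcal K=\{\mu:J(\mu)M(\mu_0)\ge J(\mu_0)M(\mu)\}$$
contains $\mu_0$ and $\mu^*$. By (6) and $\ell e^{-\ell/2}\to0$, each $v+w\in\mathcal K$ with $w\perp u$ and $\|w\|_2\le\varrho$ satisfies $M(v+w)\le M(\mu_0)+\delta$. It therefore has $\|w\|_2<\varrho$.

The segment from $\mu_0$ to $\mu^*$ lies in $\mathcal K$, and it avoids the origin because $J>0$ on it. So it cannot meet the boundary of the cone generated by $\{v+w:w\perp u,\ \|w\|_2\le\varrho\}$, and $\mu^*$ lies inside that cone. The last claim follows from (6) and $M(\mu^*)=1/2$. ∎

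The second lemma is a version of the argument in [8].

**Lemma 6.** Fix $\eta>0$. W.h.p., $\operatorname{conv}\{x_1,\dots,x_n\}$ contains every $p\in[-1,1]^d$ with $I(p)\le\ell-\eta d$.

*Proof.* It suffices to show that every halfspace $\{x:a^\top x\ge a^\top p\}$ with such a $p$ contains a sample. Move each $p_j$ by at most $1/d$, without decreasing $a_jp_j$, into $\{\pm1\}\cup[-1+1/d,1-1/d]$. The resulting point $p'$ has $I(p')=I(p)+o(d)$.

Under the product distribution $Q'$ with mean $p'$, the variable $S=a^\top(x-p')$ is centered and satisfies $\mathbb ES^4\le(4d+3)(\mathbb ES^2)^2$. Hölder's inequality then gives $Q'\{S\ge0\}\ge c/d$.

The variable $\log(dQ'/dP)$ has mean $I(p')$ and is a sum of independent terms, each with range at most $\log(2d)$. By Hoeffding's inequality, it exceeds $I(p')+d^{2/3}$ with probability $o(1/d)$. So the halfspace has $P$-probability at least $e^{-\ell+\eta d/2}$, and the sample misses it with probability at most $\exp(-e^{\eta d/2})$. Halfspaces cut out only $2^{O(d^2)}$ subsets of the cube, so a union bound completes the proof. ∎

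## C Proof of Theorem 1

**Step 1: rescaling.** Since $\ell=o(d)$, we have $\|v\|_\infty\to0$. With $\sigma^2=v^\top\Sigma v$, it follows that $\sigma^2\sim m^\top v\sim2\ell$ and $\|v/\sigma-u\|_2\to0$. Put
$$\kappa=\log(\sqrt{2\pi}\,\sigma/2)=\tfrac12\log(\pi\ell)+o(1),\qquad s=v^\top z+\kappa .$$
Then (5) becomes
$$2n\,dP=d\cdot\sqrt{2\pi}\,\sigma e^{-s}\,dQ. \tag{7}$$
The $2n$ points $\pm x_i$ give pairs $(s_i,z_i)$, which we call rows. For $w\perp u$,
$$\Phi(w):=M(v+w)-m^\top v+\kappa=\max_{i\le2n}(s_i+z_i^\top w).$$
Let $\Phi^*$ be the minimum of $\Phi$ over $w\perp u$ with $\|w\|_2\le2$.

Split the coordinates into two sets, each containing at least a third of the indices and a third of $\|v\|_2^2$. Let $\mathcal A$ be either set. Condition on $z^{\mathcal A}$ and apply Lemma 4(i) to the other set. With (7), this gives, for every $r$ and every set $E$,
$$2nP\{s\ge-r,\ z^{\mathcal A}\in E\}\le Cde^r\,Q\{z^{\mathcal A}\in E\}. \tag{8}$$

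Fix $T>0$, and call a row *central* if $|s_i|\le T$. For large $d$, at most one of $\pm x_i$ is central, because their values of $s$ sum to $2(\kappa-m^\top v)\to-\infty$. The number $N$ of central rows is binomial. By (7) and Lemma 4(iii), $N/d\to\int_{-T}^Te^{-s}ds$ in probability.

We condition on which samples give central rows, and may assume that this limit holds. The central rows are then i.i.d. with law $P_T=P(\,\cdot\mid|s|\le T)$. By (8), $z$ is a subgaussian vector under $P_T$, with a constant depending on $T$. The matrix of the central $z_i$ thus has operator norm at most $C_T\sqrt d$ w.h.p. [16, Remark 5.40].

**Step 2: comparison with Gaussian rows.** Fix a closed interval $U$ with right endpoint $\phi$, possibly unbounded on the left, and let $L(y)=\operatorname{dist}(y,U)^2$. Let $a$ be a deterministic vector and $W$ a deterministic set of at most $e^{Kd}$ vectors, all of norm at most $3$. Assume that
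$$|u^\top a|+\sup_{w\in W}\big(\|w\|_\infty+|u^\top w|+|a^\top w|\big)\to0. \tag{9}$$
Define
$$G=\min_{w\in W}\frac1d\sum_{i\text{ central}}L\big(s_i+z_i^\top(a+w)\big),\qquad G'=\min_{w\in W}\frac1d\sum_{i\le N}L(s_i'+a^\top x_i'+g_i^\top w).$$
Here $s_i'$ has density proportional to $e^{-s}$ on $[-T,T]$, $x_i'\sim P$, and $g_i$ is standard normal in $\mathbb R^d$, all independently. We claim that, for each $\epsilon>0$ and large $d$,
$$\mathbb EG-\mathbb EG'\to0,\qquad\mathbb P\{|G-\mathbb EG|>\epsilon\}+\mathbb P\{|G'-\mathbb EG'|>\epsilon\}\le e^{-cd}. \tag{10}$$

Take $w_1,\dots,w_k\in W$, with $k$ fixed. Along any subsequence on which the laws converge, the vectors
$$(s,a^\top z,w_1^\top z,\dots,w_k^\top z)\text{ under }P_T\qquad\text{and}\qquad(s',a^\top x',w_1^\top g,\dots,w_k^\top g)$$
have the same limit. Indeed, (7) and Lemma 4(iii) decouple $s$ from the other entries, which keep their limit law under $Q$. Lemma 4(ii) makes the last $k$ entries Gaussian and independent of $a^\top z$. Finally, coupling each coordinate gives $\mathbb E(a^\top z-a^\top x')^2\le C\|m\|_\infty\to0$.

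Write $L_i(w)$ for the loss of row $i$. Replace each minimum by $-(\beta d)^{-1}\log\sum_w\exp(-\beta\sum_iL_i(w))$, at a cost of at most $K/\beta$. Adding row $i$ changes this quantity by $-(\beta d)^{-1}\log X$, where $X=\langle e^{-\beta L_i}\rangle\in(0,1]$ and the brackets denote the Gibbs average on $W$ defined by the other rows.

The $k$-th moment of $X$ is an average over $k$-tuples from $W$. So the moments for the two types of row differ by $o(1)$, uniformly over Gibbs measures. Jensen's inequality gives $0\le-\log X\le\beta\langle L_i\rangle$, which is uniformly subexponential. Truncation and polynomial approximation of the logarithm now show that the two values of $\mathbb E\log X$ differ by $o(1)$.

Exchanging the $N=O(d)$ rows one at a time, and then taking $\beta$ large, proves the first part of (10). The same subexponential bound controls the martingale differences obtained by revealing the rows in order. Bernstein's inequality proves the second part, with $c$ depending only on $T,U,K,\epsilon$.

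**Step 3: the Gaussian problem.** We use the following theorem [14]. Let $\Gamma,g,h$ have independent standard normal entries, let $w,\alpha$ range over compact sets, and let $\psi$ be continuous. Put
$$V=\min_w\max_\alpha\{\alpha^\top\Gamma w+\psi(\alpha)\},\qquad V'=\min_w\max_\alpha\{\|w\|_2\,g^\top\alpha+\|\alpha\|_2\,h^\top w+\psi(\alpha)\}.$$
Then $\mathbb P\{V<r\}\le2\mathbb P\{V'\le r\}$. If the sets are convex and $\psi$ is concave, then also $\mathbb P\{V>r\}\le2\mathbb P\{V'\ge r\}$.

Let $\xi_i=s_i'+a^\top x_i'$ and $\psi(\alpha)=\inf_{y\in U^N}\alpha^\top(\xi-y)$. Let $\alpha$ range over the unit ball, restricted to nonnegative entries if $U$ is a half-line. Then $V=\min_w\operatorname{dist}(\xi+\Gamma w,U^N)$. With $D(b)=\operatorname{dist}(\xi+bg,U^N)$, the inner maximum in $V'$ lies between
$$D(\|w\|_2)-\|w\|_2\|h\|_2\qquad\text{and}\qquad\big(D(\|w\|_2)+h^\top w\big)_+ . \tag{11}$$
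By the law of large numbers, uniformly over bounded $b$,
$$\frac{D(b)^2}d=\Psi(a,b)+o_P(1),\qquad\Psi(a,b):=\int_{-T}^Te^{-s}\,\mathbb EL(s+a^\top x'+bZ)\,ds,$$
where $Z$ is standard normal. Consequently,
$$\sqrt{G'}\ge\min_{w\in W}\Big(\sqrt{\Psi(a,\|w\|_2)}-\|w\|_2\Big)-o_P(1). \tag{12}$$
For $U=(-\infty,\phi]$, the integral over the whole line equals
$$2e^{b^2/2-\phi}\prod_j\cosh a_j\ \ge\ 2e^{b^2/2-\phi}\big(1+\|a\|_2^2/2\big). \tag{13}$$
The region $|s|>T$ contributes at most $Ce^{-T/2}$, because $(y)_+^2\le C\min(e^{2y},e^{y/2})$.

**Step 4: lower bound.** Fix a unit vector $q\perp u$ with $\nu:=\|q\|_\infty^{1/2}\to0$. By projecting and passing to subsequences, it suffices to prove the theorem for such $q$.

For $w\perp u$ with $\|w\|_2\le2$, let $w^\sharp$ keep the entries of modulus above $\nu$. It has at most $4\sqrt d$ nonzero entries, and $\|w^\sharp\|_1\le4/\nu$. Hence $q^\top w^\sharp$ and $u^\top w^\sharp$ tend to zero uniformly. Put
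$$a=w^\sharp+(q^\top w)q,\qquad w'=w-a .$$
The pairs $(a,w')$ satisfy (9) uniformly, and $\|a\|_2^2=\|w^\sharp\|_2^2+(q^\top w)^2+o(1)$.

Fix $\epsilon\in(0,1)$, and call $w$ *bad* if $\|a\|_2^2+\big|\|w'\|_2^2-2\big|\ge\epsilon$. We claim that there is $\delta>0$ such that w.h.p.
$$\Phi(w)>1+\delta\quad\text{for every bad }w. \tag{14}$$

We have $2e^{b^2/2-1}\ge b^2$, with equality only at $b^2=2$. By (13) and compactness, we can choose $\delta,\rho>0$ and then $T$ such that, for $U=(-\infty,1+\delta]$,
$$\sqrt{\Psi(a,b)}-b\ge3\rho\quad\text{whenever }\|a\|_2,b\le3\text{ and }\|a\|_2^2+|b^2-2|\ge\epsilon/2 .$$

The possible vectors $a$ have a $(1/d)$-net of size $e^{o(d)}$. For each net point, consider the vectors $w'$ of the bad pairs whose first component is within $1/d$ of it. Let $W$ be a $\gamma$-net of this set, of size at most $(C/\gamma)^d$.

Steps 2 and 3 hold along every sequence of these choices, so they hold uniformly over them. By (10), (12) and a union bound, w.h.p. $\sqrt G\ge2\rho$ for all net points. Taking $\gamma<\rho/C_T$ and using the operator norm bound from Step 1, we find that every bad $w$ has positive loss on some central row. This proves (14).

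For any $\phi<1$, the same argument applies to all $w$, bad or not. Hence $\Phi^*\ge1-o_P(1)$.

**Step 5: an almost feasible point.** We claim that, for each $\epsilon>0$ and large $d$, with probability at least $1-\epsilon$ there is $w_1\perp u$ with
$$\|w_1\|_2\le\sqrt2,\qquad\sum_{i\le2n}(s_i+z_i^\top w_1-1)_+^2\le\epsilon^2d. \tag{15}$$

Take $a=0$ and $U=[-T',1]$. By (13), for each $T$ we can choose $T'$ so that $\Psi(0,\sqrt2)<2$. In Step 3, let $w$ range over the ball of radius $\sqrt2$ in $u^\perp$. Choosing $w$ opposite to the projection of $h$ in (11) gives $V'=0$ w.h.p., so $V=o_P(\sqrt d)$. The minimizer of least norm is rotation invariant in $u^\perp$, so its entries are at most $d^{-1/4}$ in modulus w.h.p.

Let $W$ be a $\gamma$-net of $\{w\perp u:\|w\|_2\le\sqrt2,\ \|w\|_\infty\le d^{-1/4}\}$. Then $G'\le C_T\gamma^2+o_P(1)$, and by (10) the same holds for $G$. Let $w_1$ attain $G$.

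The loss $dG$ bounds the contribution to (15) of the central rows and of their opposites. For the opposites, this uses the left endpoint of $U$ and $m^\top v-\kappa\to\infty$. The remaining samples are conditionally independent of $w_1$, with density at most $2$ relative to $P$. By (7), Lemma 4(i) and the bound following (13), their expected contribution is at most $Cde^{-T/2}$. Taking $T$ large and then $\gamma$ small proves (15).

**Step 6: from almost feasible to feasible.** We show that the optimal dual weights are spread out. Let $r_i=1+\lceil(-s_i)_+\rceil$, and note that $\max_ir_i\le2+2\|v\|_1=o(d)$. Call a set of rows *light* if the rows come from distinct samples and their $r_i$ sum to at most $\eta d$.

A $p\times k$ matrix with independent isotropic subgaussian rows has all singular values within $C\sqrt k+r$ of $\sqrt p$, except with probability $2e^{-cr^2}$ [16, Theorem 5.39]. So for small $\eta$ and $k\le\eta d$, the matrix formed by $k$ independent copies of $z^{\mathcal A}$ under $Q$ has singular values in $[\sqrt d/4,2\sqrt d]$, except with probability $2e^{-cd}$.

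Apply (8) and sum over the choices of rows and of the integers $r_i$. The probability that some light set violates these singular value bounds is at most
$$\sum_{k\le\eta d}\frac{(Cd)^k}{k!}\,2^{\eta d}e^{\eta d}\cdot2e^{-cd}\le2\,(2e^2C/\eta)^{\eta d}e^{-cd}.$$
We fix $\eta$ so that this tends to zero.

Let $\alpha$ be a nonnegative vector supported on rows from distinct samples. Sort its support by decreasing $\alpha_i/\sqrt{r_i}$. Cut it into consecutive light blocks $S_0,S_1,\dots$, all but the last having $\sum r_i\ge\eta d/2$. For $i\in S_{l+1}$, the ratio $\alpha_i/\sqrt{r_i}$ is at most its $r$-weighted average on $S_l$. Therefore
$$\|\alpha_{S_{l+1}}\|_2\le\frac2{\sqrt{\eta d}}\sum_{i\in S_l}\alpha_i\sqrt{r_i}.$$
Using the lower singular value bound on $S_0$ and the upper bound on the other blocks, we obtain
$$\sqrt d\,\|\alpha\|_2\le C\Big(\Big\|\sum_i\alpha_iz_i\Big\|_2+\sum_i\alpha_i\sqrt{r_i}\Big). \tag{16}$$

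To bound $\Phi^*$ from above, we may assume $\Phi^*\ge0$. Let $\Pi$ be the projection onto $u^\perp$. The minimax theorem gives a probability vector $\alpha$, supported on rows active at the minimizer, such that
$$\Phi^*=\bar s-2\|\Pi\bar z\|_2,\qquad\text{where }\bar s=\sum_i\alpha_is_i,\quad\bar z=\sum_i\alpha_iz_i .$$
Opposite rows cannot both be active, since that would give $\Phi^*=\kappa-m^\top v<0$. So (16) applies.

Put $A=\sqrt d\|\alpha\|_2$. By (15) and the Cauchy–Schwarz inequality, $\bar s+\bar z^\top w_1\le1+\epsilon A$. Hence
$$\Phi^*+\tfrac12\|\Pi\bar z\|_2\le1+\epsilon A. \tag{17}$$
It follows that $0\le\bar s\le4(1+\epsilon A)$. Since $v^\top\bar z=\bar s-\kappa$ and $u^\top v\sim\|v\|_2\gg\kappa$, we also get $\|\bar z\|_2\le C(1+\epsilon A)$.

Let $H^2=d^{-1}\sum_i(s_i)_+^2$. By (7) and Lemma 4(i), $\mathbb EH^2\le C$. Because $\bar s\ge0$,
$$\sum_i\alpha_ir_i\le2+\sum_i\alpha_i(s_i)_+\le2+AH .$$
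Now (16) gives $A\le C(1+\epsilon A+\sqrt{2+AH})$, with $C$ independent of $\epsilon$. For small $\epsilon$ this implies $A\le C(1+H)$. Substituting in (17) and letting $\epsilon\to0$ proves $\Phi^*\le1+o_P(1)$.

**Step 7: conclusion.** Steps 4 and 6 give $\Phi^*=1+o_P(1)$. Every $w$ of norm $2$ is bad, so the minimizer is interior and, by convexity, global. This proves the formula for $\min M(v+w)$.

Apply Lemma 5 with this minimizer as $w_0$, with $\varrho=2$, and with tolerance $\delta/2$. By (14), w.h.p. the vector $w$ associated with $\mu^*$ is not bad. As $\epsilon$ is arbitrary, $\|a\|_2\to0$ and $\|w'\|_2^2\to2$ in probability, which gives the three limits for $w$. Finally, $M(v+w)\sim m^\top v$ and $t\sim\sqrt{2\ell}/\|\tau\|_2$ give the formula for $\widehat R$. ∎

## D Proof of Theorem 2

**(a)** By (5) and a union bound, $M(v)\le m^\top v+2\log d$ with probability at least $1-2/d$. Put $\varrho=\log^2d$ and $h=\log^{3/2}d$. We claim that, for large $d$ and all $w\perp u$ of norm $\varrho$,
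$$P\{x^\top(v+w)>m^\top v+3\log d\}\ge d^3/n. \tag{18}$$

It suffices to verify this along a subsequence of an arbitrary sequence of such $w$. Write $w=\varrho a+\zeta v$ with $v^\top\Sigma a=0$. Then $\zeta\to0$, and $\|a\|_2\asymp1$ because $w\perp u$ and $u^\top v\asymp\|v\|_2$. Along a subsequence, $a^\top z$ converges under $Q$ to a centered nondegenerate variable. Lemma 4(iii) with $f=v/h$ gives, for some $c'>0$,
$$Q\{-2h\le v^\top z\le-h,\ a^\top z>c'\}\ge ch/\sqrt d .$$
On this event, $x^\top(v+w)-m^\top v\ge c'\varrho-4h>3\log d$ and $dP/dQ\ge e^hd/n$. This proves (18).

A union bound over the $2^{O(d^2)}$ subsets cut out by halfspaces shows that w.h.p. the sample meets every halfspace in (18). Lemma 5 now applies with $w_0=0$. For each fixed $\eta\in(0,1)$, Lemma 6 puts $(1-\eta)m$ in the convex hull of the sample, so $M(v+w)\ge(1-\eta)m^\top v$. Thus $M(v+w)\sim m^\top v$, which gives the formula for $\widehat R$.

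**(b)** Put $b=\|\hat\tau\|_\infty-\lambda$, which is positive w.h.p., and let $\hat p_j=\operatorname{sign}(\hat\tau_j)(|\hat\tau_j|-\lambda)_+/b$. Then $J(\mu)\le b\,\hat p^\top\mu$ for all $\mu$. The best stump achieves $J=b/2$, so $\hat p^\top\mu^*\ge1/2$.

Since $n$ is exponentially large, $\big\|\hat p-\tau/\|\tau\|_\infty\big\|_\infty\to0$ in probability. The point $(1-1/d)\hat p+\operatorname{sign}(\mu^*)/d$ therefore has $I\le\ell_c+o_P(d)$, and by Lemma 6 it lies in the convex hull of the sample. Feasibility gives
$$(1-1/d)\,\hat p^\top\mu^*+\|\mu^*\|_1/d\le1/2,$$
so $\|\mu^*\|_1\le1/2$. As $J(\mu^*)\ge b/2$, the vector $\mu^*$ has $\ell_1$ norm $1/2$ and is supported on the stumps with the largest empirical edge.

It remains to exclude ties. For $j\ne k$, the variables $y(x^{(j)}\pm x^{(k)})$ are bounded and have variance at least one. By the Berry–Esseen theorem, some tie occurs with probability $O(d^2/\sqrt n)\to0$. ∎

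## E Proof of Theorem 3

**The edges.** Let $S=\theta^\top x$ and $\epsilon=\|\theta\|_\infty$. Flipping one coordinate changes the clean label only if $|S|\le2\epsilon$, so Lemma 4(i) gives $\|\tau\|_\infty\le C\epsilon$. Also $\theta^\top\tau\to(1-2P_{\rm noise})\sqrt{2/\pi}$. This verifies (2). We next show that
$$\|u-\theta\|_2=O(d^{-1/2}). \tag{19}$$

Let $K$ be the probability density proportional to $(\sin(s/4)/s)^4$. Its characteristic function $\hat K$ vanishes outside $[-1,1]$. The convolution $F=\operatorname{sign}*K$ satisfies
$$|F(s)-\operatorname{sign}(s)|\le\frac C{1+s^2},\qquad F(s)=\frac2\pi\int_0^1\hat K(\omega)\frac{\sin\omega s}\omega\,d\omega .$$
Let $a\perp\theta$ be a unit vector. By Lemma 4(i), replacing $\operatorname{sign}(S)$ by $F(S/\epsilon)$ changes $\mathbb E\{a^\top x\operatorname{sign}(S)\}$ by $O(\epsilon)$. For $0\le\omega\le1/\epsilon$,
$$\big|\mathbb E\{a^\top x\sin(\omega S)\}\big|=\Big|\sum_ja_j\tan(\omega\theta_j)\Big|\prod_j\cos(\omega\theta_j)\le\epsilon^2\omega^3e^{-\omega^2/2}.$$
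Integrating gives $|a^\top\tau|=O(\epsilon)$, which proves (19).

**(a)** Let $\beta=\Pi v$, so that $\|\beta\|_\infty\to0$. For the majority vote, $u=\theta$ and $\beta=0$. Otherwise, put $r=\|m\|_2\sim\sqrt{2\ell}$. Taylor's formula gives $v=ru+r^3u^3/3+O(r^5/d^2)$ in Euclidean norm. By (19), $d\|\Pi u^3\|_2\to\chi$, so $\|\beta\|_2\sim r^3\chi/(3d)$.

Theorem 1 with $q=\beta/(1+\|\beta\|_2)$ gives
$$\|\beta+w\|_2^2=(1+o_P(1))(2+\|\beta\|_2^2).$$
By (19) and $\|v+w\|_2=o_P(\sqrt d)$, the projection of $v+w$ onto $\theta^\perp$ is within $o_P(1)$ of $\beta+w$. Thus $\mu^*$ is a positive multiple of $\theta+\vartheta a$, where $a\perp\theta$ is a unit vector with $\|a\|_\infty=o_P(1)$, and
$$\vartheta^2=(1+o_P(1))\frac{2+\|\beta\|_2^2}{2\ell}=(1+o_P(1))\Big(\frac1\ell+\frac{4\chi^2\ell^2}{9d^2}\Big).$$

In particular, $d^{-1/2}\ll\vartheta\ll1$. Along any deterministic sequence with these properties, apply Lemma 4(iii) with $Q=P$, $f=\theta/\vartheta$ and $\kappa=0$, to the indicator of $\operatorname{sign}(s)\ne\operatorname{sign}(s+y)$. This indicator is at most $(1+y^2)/(1+s^2)$, and its integral in $s$ is $|y|$. Since $a^\top x$ is asymptotically standard normal,
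$$\mathrm{err}\sim\frac\vartheta{\sqrt{2\pi}}\,\mathbb E|Z|=\frac\vartheta\pi .$$

**(b)** Below the threshold, $\|w\|_2+\|v\|_\infty=o(\|v\|_2)$ w.h.p., and the bivariate central limit theorem gives the claim. Above the threshold, the classifier is a stump, whose clean edge is $O(d^{-1/2})$.

**(c)** By passing to subsequences, assume that $\ell/\ell_c$ has a limit in $[0,\infty]$. If the limit is zero, minimizing (4) over $\ell$ gives the bound and the case of equality. If it exceeds one, part (b) applies. We show that the error is bounded away from zero in the remaining cases.

Let $p=\tau/\|\tau\|_\infty$. Draw an index $j$ with probability $u_j^2\le C/d$. The bounded variable $du_j^2$ then has variance tending to $\chi^2>0$, and it is below $\eta$ with probability at most $\eta$. Hence there are index sets $\mathcal A_1,\mathcal A_2$ of equal size at least $cd$ such that
$$|p_i|\ge|p_j|+c\quad\text{and}\quad|p_j|\ge c\qquad\text{for all }i\in\mathcal A_1,\ j\in\mathcal A_2 .$$

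Suppose that the limit lies in $(0,1)$. Since $\operatorname{artanh}(s)/s$ is strictly increasing on $(0,1)$, the ratios $v_j/m_j$ on the two sets are separated by a constant. So $\angle(v,u)$ is bounded below, and part (b) with (19) applies.

Suppose finally that the limit is one. For a small constant $\eta$, decrease $|p_i|$ by $\eta/|p_i|$ on $\mathcal A_1$ and increase $|p_j|$ by $\eta/|p_j|$ on $\mathcal A_2$. This preserves $u^\top p$ and, by the same monotonicity, lowers $I$ by at least a constant times $d$. A further small increase on $\mathcal A_2$ gives a point $p'\in[-1,1]^d$ with
$$I(p')\le\ell_c-cd,\qquad u^\top p'\ge(1+c)\,u^\top p .$$
By Lemma 6, $p'$ lies in the convex hull of the sample w.h.p. Let $\bar\mu=\mu^*/\|\mu^*\|_2$. Comparison with the best stump gives $J(\bar\mu)/M(\bar\mu)\ge(1-o_P(1))\|\tau\|_\infty$. Therefore
$$(1+o_P(1))\,u^\top p\ \ge\ M(\bar\mu)\ \ge\ \bar\mu^\top p'\ \ge\ (1+c)\,u^\top p-\sqrt d\,\|\bar\mu-u\|_2 .$$
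As $u^\top p\asymp\sqrt d$, it follows that $\|\bar\mu-\theta\|_2$ is bounded below w.h.p.

Along any sequence of such unit vectors, Lemma 4(ii) gives a subsequence on which $(\theta^\top x,\bar\mu^\top x)$ converges in law to $(Z,\rho Z+Y)$. Here $\rho<1$, and $Y$ is independent of $Z$ and centered, with variance $1-\rho^2$. The two limit variables have strictly opposite signs with positive probability, so the error is bounded away from zero. ∎
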